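# A Direct Proof of the Coincidence of Epiderivatives for Semiregular Functions

Claude

*Autonomous unpublished manuscript*

It is shown that one identity for difference quotients yields E. S. Polovinkin's theorem: if a function is semiregular at a point, then its Clarke, Michel–Penot and asymptotic lower epiderivatives at that point coincide, and so do the corresponding subdifferentials. The proof is valid in any real normed space and uses no subdifferential calculus. Formulas for the difference of two convex functions are deduced when both are semiregular, or when both are continuous and one has opposite derivatives in the directions $u$ and $-u$ under consideration. Two examples are given.

*Keywords:* Semiregular function, directional derivative, tangent cone, epiderivatives, subdifferentials, difference of convex functions

*Mathematics Subject Classification:* 49J52

## 1. Introduction

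Necessary conditions in nonsmooth optimization and control are often stated through the Clarke subdifferential [3]. Its definition involves difference quotients at all points near the given point $x_0$, which makes it hard to compute. It is therefore useful to know when the directional derivative $f'(x_0,\cdot)$ alone determines it. E. S. Polovinkin [7, Theorems 5.2 and 5.3] (see also [8]) proved that this is so for functions semiregular at $x_0$ (Definition 3.2 below), and in particular for differences of two convex semiregular functions. For these functions the Clarke, Michel–Penot [6] and asymptotic lower epiderivatives in a direction $u$ are all equal to
$$\sup_{w}\,\bigl(f'(x_0,w+u)-f'(x_0,w)\bigr).$$

The argument in [7] is the only one known to us. It first compares two of the epiderivatives (Lemma 4.1 there) and treats positively homogeneous functions (Theorem 4.3 there), relying on formulas and inequalities quoted from earlier work. It then passes to semiregular functions by two results from [3]: a Lipschitz function with a one-point subdifferential is strictly differentiable, and the sum rule is exact when one summand is strictly differentiable.

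In this paper that chain is replaced by the single identity (6). The substitution $x=x_0+\lambda w$ behind it is taken from Polovinkin's treatment of homogeneous functions. We apply it to $f$ itself, remainder included, before taking any limit. Fixing $w$ then gives the lower bound, and letting $w$ vary gives the upper bound. The argument works in each direction separately and does not require $f$ to be Lipschitz continuous.

Section 3 contains this proof, with the epiderivatives defined by difference quotients. In [7] two of them are introduced through tangent cones, and the passage to difference quotients is quoted for Lipschitz functions. So that nothing has to be quoted, Section 4 carries out this passage for all semiregular functions.

Note that semiregularity is close to S. M. Robinson's earlier notion of a strong B-derivative [9], and that J. R. Birge and L. Qi [2] use the word "semiregular" for a different property. Other descriptions of the Michel–Penot subdifferential are given in [4] through exhausters, and in [1] for differences of convex functions on $\mathbb R^n$. Differences of convex functions also belong to the quasidifferential calculus of V. F. Demyanov and A. M. Rubinov [5].

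## 2. Epiderivatives and subdifferentials

Throughout, $X$ is a real normed space and $B_r(x_0)$ is the open ball with centre $x_0$ and radius $r$. For $f:B_r(x_0)\to\mathbb R$ and $\lambda>0$ put
$$\Delta_\lambda f(x,u)\doteq\lambda^{-1}\bigl(f(x+\lambda u)-f(x)\bigr).$$

**Definition 2.1.** Let $d_Lf(u)\doteq\limsup_{\lambda\downarrow0}\Delta_\lambda f(x_0,u)$ be finite for all $u\in X$. The Clarke, Michel–Penot and asymptotic lower epiderivatives of $f$ at $x_0$ are
$$d_Cf(u)\doteq\limsup_{x\to x_0,\ \lambda\downarrow0}\Delta_\lambda f(x,u),\tag{1}$$
$$d_{MP}f(u)\doteq\sup_{w\in X}\ \limsup_{\lambda\downarrow0}\Delta_\lambda f(x_0+\lambda w,u),\tag{2}$$
$$d_{AL}f(u)\doteq\sup_{w\in X}\bigl(d_Lf(w+u)-d_Lf(w)\bigr).\tag{3}$$
The value $+\infty$ is allowed. For $M\in\{C,MP,AL\}$ the $M$-subdifferential is
$$\partial_Mf(x_0)\doteq\{\xi\in X^*\mid\langle\xi,u\rangle\leqslant d_Mf(u)\ \ \forall u\in X\}.$$

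We call $f$ *directionally differentiable* at $x_0$ if the finite limit
$$p(u)\doteq f'(x_0,u)=\lim_{\lambda\downarrow0}\Delta_\lambda f(x_0,u)$$
exists for every $u\in X$. In this case define the *remainder* $\varphi$ and the function $s$ by
$$\varphi(x)\doteq f(x)-f(x_0)-p(x-x_0),\qquad s(u)\doteq\sup_{w\in X}\bigl(p(w+u)-p(w)\bigr).\tag{4}$$
The function $p$ is positively homogeneous, so $\varphi(x_0)=0$ and $\varphi'(x_0,\cdot)=0$. In particular $d_C\varphi\geqslant0$.

## 3. Semiregular functions

**Theorem 3.1.** *Let $f:B_r(x_0)\to\mathbb R$ be directionally differentiable at $x_0$. Then for every $u\in X$*
$$d_{AL}f(u)=d_{MP}f(u)=s(u)\leqslant d_Cf(u)\leqslant s(u)+d_C\varphi(u).\tag{5}$$

**Proof.** The equality $d_{AL}f=s$ is just (3), since $d_Lf=p$. Given $x$ and $\lambda$, write $x=x_0+\lambda w$. By (4) and the positive homogeneity of $p$,
$$\Delta_\lambda f(x,u)=p(w+u)-p(w)+\Delta_\lambda\varphi(x,u).\tag{6}$$

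Fix $w$ and let $\lambda\downarrow0$. Then $x\to x_0$, and the last term in (6) tends to $\varphi'(x_0,w+u)-\varphi'(x_0,w)=0$. Taking the supremum over $w$ gives $d_{MP}f(u)=s(u)\leqslant d_Cf(u)$.

For arbitrary $x$ and $\lambda$, (6) gives $\Delta_\lambda f(x,u)\leqslant s(u)+\Delta_\lambda\varphi(x,u)$. The upper limit as $x\to x_0$, $\lambda\downarrow0$ is the last inequality in (5). □

Thus the three epiderivatives agree in every direction $u$ with $d_C\varphi(u)=0$.

**Definition 3.2** ([7, Definition 5.1])**.** A continuous function $f:B_r(x_0)\to\mathbb R$ is *semiregular* at $x_0$ if it is directionally differentiable at $x_0$, its remainder $\varphi$ is Lipschitz continuous near $x_0$, and $d_C\varphi(u)=0$ for all $u\in X$.

Polovinkin's theorem [7, Theorem 5.3] is now read off from (5).

**Corollary 3.3.** *If $f$ is semiregular at $x_0$, then for all $M\in\{C,MP,AL\}$*
$$d_Mf(u)=\sup_{w\in X}\bigl(f'(x_0,w+u)-f'(x_0,w)\bigr),\quad\forall u\in X,\tag{7}$$
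*and consequently $\partial_Cf(x_0)=\partial_{MP}f(x_0)=\partial_{AL}f(x_0)$.*

For a positively homogeneous Lipschitz function and $x_0=0$ we have $\varphi=0$, and (7) becomes [7, Theorem 4.3].

## 4. Epiderivatives defined by tangent cones

We recall the cones used in [7], in sequential form. Let $h:B_r(x_0)\to\mathbb R$ be continuous, let $\operatorname{epi}h\doteq\{(x,t)\mid t\geqslant h(x)\}$, and let $z_0\doteq(x_0,h(x_0))$.

A pair $(u,\alpha)$ lies in the *Clarke tangent cone* $T_C$ to $\operatorname{epi}h$ at $z_0$ if, whenever $\lambda_k\downarrow0$ and $(x_k,t_k)\to z_0$ in $\operatorname{epi}h$, there are $(u_k,\alpha_k)\to(u,\alpha)$ such that
$$h(x_k+\lambda_ku_k)\leqslant t_k+\lambda_k\alpha_k\quad\text{for large }k.$$
The *lower tangent cone* $T_L$ is defined by the same condition with $(x_k,t_k)=z_0$ only. The *asymptotic lower tangent cone* is $T_{AL}\doteq\{v\mid v+T_L\subset T_L\}$. For $M\in\{C,AL\}$ put
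$$D^+_Mh(u)\doteq\inf\{\alpha\mid(u,\alpha)\in T_M\},\qquad\inf\varnothing\doteq+\infty.$$
The Michel–Penot epiderivative is defined in [7] by (2), so it needs no discussion.

**Proposition 4.1.** *Let $f:B_r(x_0)\to\mathbb R$ be continuous and directionally differentiable at $x_0$, and let $\varphi$ be Lipschitz continuous near $x_0$. Then*
$$D^+_C\varphi=d_C\varphi,\qquad D^+_{AL}f=s\leqslant D^+_Cf\leqslant d_Cf.$$

**Proof.** The definition of $T_C$ has two consequences for a continuous function $h$.

(a) $D_C^+h\leqslant d_Ch$. Indeed, for $\alpha\geqslant d_Ch(u)$ take $u_k=u$ and $\alpha_k=\max\{\alpha,\Delta_{\lambda_k}h(x_k,u)\}$.

(b) If $(u,\alpha)\in T_C$, $x_k\to x_0$ and $\lambda_k\downarrow0$, then $\limsup_k\Delta_{\lambda_k}h(x_k,u_k)\leqslant\alpha$ for some $u_k\to u$. For this take $t_k=h(x_k)$.

For $h=\varphi$ the Lipschitz condition lets us replace $u_k$ by $u$ in (b). Together with (a), this gives $D_C^+\varphi=d_C\varphi$.

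By (4) the function $p$ is continuous near zero, hence everywhere by homogeneity. Since $\varphi$ is Lipschitz and $\varphi'(x_0,\cdot)=0$, we get
$$\Delta_\lambda f(x_0,v)=p(v)+\Delta_\lambda\varphi(x_0,v)\to p(u)\quad\text{as }\lambda\downarrow0,\ v\to u.\tag{8}$$
Hence $T_L=\operatorname{epi}p$ for $h=f$. The inclusion $(u,\alpha)+\operatorname{epi}p\subset\operatorname{epi}p$ means that $p(w+u)\leqslant p(w)+\alpha$ for all $w$. Therefore $D^+_{AL}f=s$.

Finally, apply (b) to $h=f$ and $x_k=x_0+\lambda_kw$. By (8),
$$\Delta_{\lambda_k}f(x_k,u_k)=\Delta_{\lambda_k}f(x_0,w+u_k)-\Delta_{\lambda_k}f(x_0,w)\to p(w+u)-p(w).$$
So $s(u)\leqslant\alpha$ whenever $(u,\alpha)\in T_C$, that is $s\leqslant D_C^+f$. □

The first equality shows that Definition 3.2 is unchanged if $d_C\varphi$ is replaced by $D_C^+\varphi$. For semiregular $f$ we have $d_Cf=s$, so the remaining relations give $D_C^+f=D_{AL}^+f=s$. Thus Corollary 3.3 also holds for the epiderivatives and subdifferentials defined by tangent cones.

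## 5. The difference of two convex functions

For functions $h_1,h_2$ on $B_r(x_0)$ we have $\Delta_\lambda(-h_2)(x,u)=\Delta_\lambda h_2(x+\lambda u,-u)$. Therefore
$$d_C(h_1-h_2)(u)\leqslant d_Ch_1(u)+d_Ch_2(-u),\tag{9}$$
provided that the terms on the right are finite. The next statement contains [7, Theorem 5.2].

**Corollary 5.1.** *Let $f_1$ and $f_2$ be semiregular at $x_0$, convex or not. Then $f=f_1-f_2$ is semiregular at $x_0$. Hence (7) holds and the three subdifferentials coincide, under either definition.*

**Proof.** The function $f$ is continuous and directionally differentiable at $x_0$. Its remainder $\varphi=\varphi_1-\varphi_2$ is Lipschitz near $x_0$, and $0\leqslant d_C\varphi\leqslant0$ by (9). □

The other criterion of [7] (Theorem 4.2 there) does not assume semiregularity. We include it for completeness. The two choices of $w$ in the proof are Polovinkin's.

**Corollary 5.2.** *Let $f=f_1-f_2$, where $f_1,f_2:B_r(x_0)\to\mathbb R$ are convex and continuous. Let $u\in X$ satisfy $f_k'(x_0,u)+f_k'(x_0,-u)=0$ for $k=1$ or $k=2$. Then, under either definition, all three epiderivatives of $f$ at $x_0$ in the direction $u$ equal*
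$$c\doteq f_1'(x_0,u)+f_2'(x_0,-u).$$

**Proof.** Let $h$ be convex and continuous. Then $\Delta_\lambda h(x,v)\leqslant\Delta_\mu h(x,v)$ for $\lambda\leqslant\mu$, so $d_Ch(v)\leqslant\Delta_\mu h(x_0,v)$ for all small $\mu$. Thus $d_Ch(v)=h'(x_0,v)$, and (9) gives $d_Cf(u)\leqslant c$.

On the other hand, $c=p(w+u)-p(w)$ with $w=-u$ if $k=1$, and with $w=0$ if $k=2$. So $c\leqslant s(u)$, and (5) gives the claim for Definition 2.1.

A continuous convex function is locally Lipschitz, and so is its directional derivative at $x_0$. Hence $\varphi$ is Lipschitz near $x_0$, and Proposition 4.1 gives the claim for the cone definitions. □

## 6. Examples

In both examples $X=\mathbb R^2$, $x_0=0$ and $t^+\doteq\max\{t,0\}$.

**Example 6.1.** Let $f(x)=\sqrt{x_1^+x_2^+}+x_1^2$. Here $p(u)=\sqrt{u_1^+u_2^+}$ and $\varphi(x)=x_1^2$. So $f$ is semiregular at zero, although it is not Lipschitz continuous in any neighborhood of zero.

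If $u_1\leqslant0$ and $u_2\leqslant0$, then $s(u)=0$, because $p$ is nondecreasing in each variable and $p(u)=p(0)=0$. If $u_1>0$, the choice $w=(0,t)$ with $t\to+\infty$ gives $s(u)=+\infty$. The case $u_2>0$ is symmetric. By Corollary 3.3,
$$\partial_Mf(0)=\{\xi\in\mathbb R^2\mid\xi_1\geqslant0,\ \xi_2\geqslant0\},\quad\forall M\in\{C,MP,AL\}.$$

**Example 6.2.** The following difference of convex functions is a simplified variant of G. M. Ivanov's example [7, Example 6.3]:
$$f(x)=\max\{x_2,x_1^2\}-x_2^+.$$
Since $0\leqslant f(x)\leqslant x_1^2$, we have $p=s=0$ and $\varphi=f$.

Replacing $x_1$ by $x_1+\lambda u_1$ changes $f$ by $o(\lambda)$ as $x\to0$, $\lambda\downarrow0$. In the variable $x_2$ the function $f$ is nonincreasing with Lipschitz constant $1$. Hence $0\leqslant d_Cf(u)\leqslant(-u_2)^+$. For $u_2<0$ the upper bound is attained along $x=(t,t^2)$, $\lambda=t^2/|u_2|$, $t\downarrow0$. Thus
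$$d_Cf(u)=(-u_2)^+,\qquad d_{MP}f(u)=d_{AL}f(u)=0.$$

**Remark.** Example 6.2 shows that the term $d_C\varphi(u)$ in (5) cannot be omitted, even for a difference of two convex functions on the plane.

## References

[1] R. Baier, E. Farkhi: The directed subdifferential of DC functions, Contemp. Math. 513 (2010) 27–43.

[2] J. R. Birge, L. Qi: Semiregularity and generalized subdifferentials with applications to optimization, Math. Oper. Res. 18 (1993) 982–1005.

[3] F. H. Clarke: Optimization and Nonsmooth Analysis, John Wiley and Sons, New York (1983).

[4] V. F. Demyanov, V. A. Roshchina: Generalized subdifferentials and exhausters, Vladikavkaz. Mat. Zh. 8(4) (2006) (in Russian).

[5] V. F. Demyanov, A. M. Rubinov: Nonsmooth Analysis and Quasidifferential Calculus, Nauka, Moscow (1990) (in Russian).

[6] P. Michel, J.-P. Penot: Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes, C. R. Acad. Sci. Paris, Sér. I 298 (1984) 269–272.

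[7] E. S. Polovinkin: Calculation of subdifferentials for the difference of two convex functions, J. Convex Analysis 24 (2017) 287–303.

[8] E. S. Polovinkin: Subdifferentials for the difference of two convex functions, Fundam. Prikl. Mat. 19(5) (2014) 167–184; English transl.: J. Math. Sci. 218 (2016) 664–677.

[9] S. M. Robinson: An implicit-function theorem for a class of nonsmooth functions, Math. Oper. Res. 16 (1991) 292–309.
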